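# Nonsense associations in ferromagnetic Ising models on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Mukherjee and Ogburn showed that the sample correlation $\rho_n$ of two independent Ising models is overdispersed on high-temperature lattices, but behaves as for i.i.d. data on dense regular graphs with a spectral gap. We prove a lower bound on the dispersion that holds on every graph. Take two independent draws from the same ferromagnetic Ising model, at any temperature and with external fields of any sign. Assume only that the field and the total interaction at a typical node stay bounded. Then every limiting distribution of $\sqrt n\rho_n$ has a log-convex density with respect to $N(0,v)$, for an explicit $v\ge1$. Hence either $\sqrt n\rho_n$ is not tight, or the usual test of independence has at least its nominal asymptotic type I error at every level. In the second case, equality at one level forces a standard normal limit. For the usual model on connected graphs of bounded degree, $v>1$ at every finite temperature. A version for two different models holds under an extra condition on each. For Erdős–Rényi graphs with $np\gg\log n$, zero field and a common low temperature, we show that the limit is standard normal exactly when $np\gg\sqrt n$.

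## 1. Introduction

Yule [26] observed that unrelated time series are often strongly correlated, and Ernst, Shepp and Wyner [12] computed the variance of this nonsense correlation for Wiener processes. The same difficulty arises for spatial data [8] and for social networks [18]. Bhattacharya, Mukherjee and Ogburn [3] began its rigorous study for Markov random fields. For two independent Ising models on a high-temperature lattice, they proved that $\sqrt n\rho_n$ is asymptotically normal with variance above one. On dense regular graphs with a spectral gap they found a standard normal limit at all temperatures, although the variance of the sample covariance can be deflated.

Their work leaves three questions. Does inflation occur on every connected graph of bounded degree, as they suspect? Does the dense result extend to Erdős–Rényi graphs? More fundamentally, when can positive dependence make inference conservative?

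The usual route to such questions is a central limit theorem for linear statistics of the Ising model. These are available for subcritical lattices [15, 20, 22], under high-temperature conditions on general graphs [13], and for mean-field and random graph models [4, 9, 17]. The finite-graph bounds in [20] require zero field and control of cluster-size moments. Anti-concentration inequalities for Ising models appear in [5], but comparing a test with its nominal level requires the exact Gaussian constant. On a general graph the phases are unknown, correlations need not decay, and $\sqrt n\rho_n$ need not be asymptotically normal.

We show that the direction of the error can nevertheless be determined. Suppose the two vectors have a common ferromagnetic law, with bounded field and total interaction at a typical node. If $\sqrt n\rho_n$ has a limiting distribution, then that distribution gives every interval no more mass than $N(0,v)$ gives the centered interval of the same length. The number $v\geq 1$ is an explicit function of the parameters. No assumption is made on geometry, mixing, or the number of phases.

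For a common law, this rules out conservative limiting distributions and proves the inflation suspected in [3], including at critical and low temperatures. It also reduces the proof of a standard normal limit to a second moment calculation. We use this to prove the extension to dense Erdős–Rényi graphs anticipated in [3], and to show that at low temperature it breaks down at average degree $\sqrt n$.

The statement is about distributions, and moments alone cannot give it. Welch's inequality [25] yields $\mathbb E\rho_n^2\ge 1/(n-1)$ for any two i.i.d. nonconstant vectors, but this second moment may be carried by rare events. Section 5 gives a model with some negative interactions whose limit is normal with variance below one. It also gives two ferromagnets on different graphs with the same conservative limit.

The proof uses the two-replica cluster representation of Chayes, Machta and Redner [7], and the two-arm argument of Aizenman, Kesten and Newman [1] as developed by Hutchcroft [16]. It also uses the pinning method of [21, 24]. We believe two steps are new. Proposition 7 shows that tightness of $\sqrt n\rho_n$ by itself makes all large clusters but one negligible. Lemma 8 converts a Gaussian component in the difference of two replicas into a sharp bound for one replica.

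## 2. Setting

Let $J$ be a symmetric $n\times n$ matrix with nonnegative entries and zero diagonal, and let $h\in\mathbb R^n$. The ferromagnetic Ising model is
$$
\mathbb P_{J,h}(x)\propto\exp\Big(\tfrac12x^\top Jx+h^\top x\Big),\qquad x\in\{\pm1\}^n .
$$
The inverse temperature is absorbed into $J$ and $h$. Both depend on $n$, which may tend to infinity along any subsequence. Put $r_i=|h_i|+\sum_jJ_{ij}$.

**Assumption 1.** $\displaystyle\lim_{B\to\infty}\limsup_{n\to\infty}\frac1n\#\{i:r_i>B\}=0$.

This holds whenever the average of the $r_i$ is bounded. For a graph with adjacency matrix $G_n$ and edge set $E_n\neq\emptyset$, the normalization of [3] is $J=\beta Q_n$ and $h=0$, where $Q_n=nG_n/(2|E_n|)$. The average of the $r_i$ is then $\beta$. So Assumption 1 holds for *every* sequence of graphs and every fixed $\beta\geq 0$.

Write $\bar x$ for the sample mean, $\Pi x=x-\bar x\mathbf 1$, and $\|\cdot\|$ for the Euclidean norm. The sample covariance and correlation are
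$$
T_n(x,y)=\frac{x^\top\Pi y}{n},\qquad \rho_n(x,y)=\frac{x^\top\Pi y}{\|\Pi x\|\,\|\Pi y\|},
$$
with $\rho_n=0$ if the denominator vanishes. For binary vectors $\|\Pi x\|^2=n(1-\bar x^2)$, so $|T_n|\le|\rho_n|$. Omitted arguments are $(X,Y)$.

The *naive test* rejects independence when $\sqrt n|\rho_n|>z$. Its actual and nominal type I errors are
$$
\alpha_n(z)=\mathbb P(\sqrt n|\rho_n|>z),\qquad \alpha(z)=\mathbb P(|N(0,1)|>z).
$$
For binary data this is Pearson's chi-squared test. It is asymptotically equivalent to the least squares $t$-test for the slope in a regression with intercept.

Let $\varphi_v$ be the $N(0,v)$ density. Define $\mathcal K_v$ to be the set of measures on $\mathbb R$, of mass at most one, that are zero or have density $\varphi_ve^{\psi}$ with $\psi$ convex. This property is known as semi-log-convexity, and every convolution with $N(0,v)$ has it; see for example [11]. Note that $\mathcal K_v\subseteq\mathcal K_1$ for $v\ge1$. By Lemma 10, every $\nu\in\mathcal K_v$ satisfies
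$$
\nu([x-z,x+z])\le\mathbb P(|N(0,v)|\le z)\qquad(x\in\mathbb R,\ z>0). \tag{2.1}
$$

Section 6 contains the proofs, with technical lemmas deferred to the Appendix.

## 3. Results for binary data

### 3.1. Arbitrary graphs

Define
$$
\gamma_{ij}=J_{ij}\operatorname{sech}^2(r_i)\operatorname{sech}^2(r_j),\qquad
\kappa_n=\frac1n\sum_{i,j}\gamma_{ij}^2,\qquad v=1+\liminf_{n\to\infty}\kappa_n .
$$
The row sums of $\gamma$ are at most one, since $r\operatorname{sech}^2r\le1$.

**Theorem 1.** *Let $X,Y$ be independent with common law $\mathbb P_{J,h}$ satisfying Assumption 1. If $\sqrt n\rho_n$ converges in distribution along a subsequence, then the limit belongs to $\mathcal K_v$.*

**Corollary 2.** *In the setting of Theorem 1, the following hold.*

1. *If $\sqrt n\rho_n$ is not tight, there is $c>0$ such that $\limsup\alpha_n(z)\ge c$ for every $z$.*
2. *If $\sqrt n\rho_n$ is tight, then $\liminf\alpha_n(z)\ge\alpha(z/\sqrt v)\ge\alpha(z)$ for every $z>0$. If also $\limsup\alpha_n(z)\le\alpha(z)$ for one $z>0$, then $\kappa_n\to0$ and $\sqrt n\rho_n\xrightarrow{d}N(0,1)$.*
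3. *In all cases $\liminf\mathbb E(n\rho_n^2)\ge v$. If $\limsup\mathbb E(n\rho_n^2)\le1$, then $\sqrt n\rho_n\xrightarrow{d}N(0,1)$.*

In the first case the naive test fails at all sufficiently small levels, even after any constant variance correction. In the second case it is valid at one level only if it is exact at all levels. When the $r_i$ are uniformly bounded, $\kappa_n\to0$ is the mean-field condition $\sum J_{ij}^2=o(n)$ of [2]. That condition is therefore necessary for a standard normal limit.

### 3.2. Graphs of bounded degree

**Corollary 3.** *Let $G_n$ have all degrees between $1$ and a constant $D$. Let $X,Y$ be independent with law $\mathbb P_{\beta G_n,h}$, where $\beta>0$ is fixed and $|h_i|\le h_0$. Put*
$$
v_0=1+\beta^2\operatorname{sech}^8(\beta D+h_0).
$$
*Then $\liminf\mathbb E(n\rho_n^2)\ge v_0>1$. Moreover, either $\sqrt n\rho_n$ is not tight, or $\liminf\alpha_n(z)\ge\alpha(z/\sqrt{v_0})>\alpha(z)$ for every $z>0$.*

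When $h=0$, symmetry gives $\mathbb E\rho_n=0$, so the first assertion is variance inflation. We do not assert asymptotic normality.

### 3.3. Two different models

**Theorem 4.** *Let $X\sim\mathbb P_{J,h}$ and $Y\sim\mathbb P_{J',h'}$ be independent, with both laws satisfying Assumption 1. Let $\widetilde X,\widetilde Y$ be independent copies, and suppose that*

*(a) $\sqrt n\rho_n(X,\widetilde X)$ is tight;*

*(b) $\rho_n(Y,\widetilde Y)\to0$ in probability.*

*Define $\gamma'$ from $(J',h')$, and now put $\kappa_n=n^{-1}\sum_{i,j}\gamma_{ij}\gamma'_{ij}$ and $v=1+\liminf\kappa_n$. Then, for every continuous $g:[-1,1]^2\to[0,1]$, every vague limit point of the measures*
$$
\mathbb E\big[g(\bar X,\bar Y)\,\mathbf 1\{\sqrt n\rho_n(X,Y)\in\cdot\,\}\big]
$$
*belongs to $\mathcal K_v$.*

Both conditions hold if $\mathbb EXX^\top$ and $\mathbb EYY^\top$ have bounded row sums, as on subcritical lattices. Indeed, $\mathbb E(X^\top\Pi\widetilde X)^2\le n\|\mathbb EXX^\top\|_{\rm op}^2$, and the denominators are controlled by Lemma 11(a).

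### 3.4. Erdős–Rényi graphs

Let $m(\beta)$ be the largest solution of $m=\tanh(\beta m)$.

**Theorem 5.** *Suppose $np/\log n\to\infty$. There are sets $\mathcal G_n$ of graphs, whose probability under $G(n,p)$ tends to one, such that the following holds along every sequence $G_n\in\mathcal G_n$. Let $X\sim\mathbb P_{\beta_1Q_n,0}$ and $Y\sim\mathbb P_{\beta_2Q_n,0}$ be independent, and put $m_i=m(\beta_i)$.*

1. *If $np\gg\sqrt n$, then for all fixed $\beta_1,\beta_2\ge0$,*
$$
\sqrt n\rho_n\xrightarrow{d}N(0,1),\qquad \sqrt nT_n\xrightarrow{d}N\big(0,(1-m_1^2)(1-m_2^2)\big).
$$
2. *If $np\asymp\sqrt n$ and $\beta_1=\beta_2>1$, then $\sqrt n\rho_n$ is tight and $\liminf\alpha_n(z)>\alpha(z)$ for every $z>0$.*
3. *If $np\ll\sqrt n$ and $\beta_1=\beta_2>1$, then $\sqrt n\rho_n$ is not tight along any subsequence.*

Thus the mean-field condition is not sufficient. At low temperature both vectors follow the small fluctuations of the degree sequence, which acts like a confounder.

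## 4. Results for continuous data

For Gaussian vectors the analogue of Theorem 1 follows by diagonalization, and positivity plays no role. We record it for comparison with [3, Theorem 5].

**Proposition 6.** *Let $X,Y\sim N(0,\Sigma_n)$ be independent, with $\Pi\Sigma_n\Pi\ne0$. Every subsequential limiting distribution of $\sqrt n\rho_n$ belongs to $\mathcal K_1$.*

## 5. Examples

In these examples $h=0$ and $m\in(0,1)$ is fixed. A *leaf* interacts with a single *hub*, with coupling $\operatorname{artanh}m$. Summing out the leaves does not change the law of the hubs. Given the hubs, the leaves are independent, each with mean $m$ times the spin of its hub.

**Example 1: the limit need not be normal.** Take one hub with $\lfloor\sqrt n\rfloor$ leaves, and let the other nodes be isolated. Conditioning on the hub in both replicas gives
$$
\sqrt n\rho_n\xrightarrow{d}\tfrac12N(m^2,1)+\tfrac12N(-m^2,1).
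$$

**Example 2: positivity is needed.** Take $N=2^K$ hubs indexed by $a\in\{\pm1\}^K$, each with $\ell$ leaves, where $K,\ell\to\infty$. Give the hub spins $(z_a)$ the pairwise weight $\exp\{\lambda\sum_{k\le K}(\sum_aa_kz_a)^2\}$. Assumption 1 holds with $|J_{ij}|$ in place of $J_{ij}$.

By Bessel's inequality the weight is maximal exactly when $z$ is linear in $a$, that is, when $z_a=\pm a_k$. Let $\lambda$ grow so fast that the hubs take one of these $2K$ patterns with probability tending to one. Two replicas then use different values of $k$ with probability tending to one. Given such patterns, $X^\top Y$ has mean zero and variance $(n-N)(1-m^4)$, and both sample means are $O_{\mathbb P}(n^{-1/2})$. Hence $\sqrt n\rho_n\xrightarrow{d}N(0,1-m^4)$.

**Example 3: ferromagnets on different graphs can give deflation.** Take an $N\times N$ array, $N$ row hubs and $N$ column hubs, so that $n=N^2+2N$. For $X$, each array node is a leaf of its row hub. For $Y$, it is a leaf of its column hub.

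Let $\varepsilon_k$ be the row hub spins of $X$ and $\eta_l$ the column hub spins of $Y$. Given the hubs, the array contributes mean $m^2\sum_k\varepsilon_k\sum_l\eta_l$ and variance $N^2(1-m^4)$ to $X^\top Y$. Also
$$
n\bar X\bar Y=m^2\sum_k\varepsilon_k\sum_l\eta_l+O_{\mathbb P}(\sqrt N).
$$
Centering removes the conditional mean, so $\sqrt n\rho_n\xrightarrow{d}N(0,1-m^4)$. Both models satisfy condition (b) of Theorem 4. Thus condition (a) cannot be weakened to $\rho_n(X,\widetilde X)\to0$.

## 6. Proofs

### 6.1. Proof of Theorems 1 and 4

Theorem 1 is Theorem 4 with $g=1$, applied along the convergent subsequence. We prove Theorem 4.

Let $X,\widetilde X$ be independent with law $\mathbb P_{J,h}$, and put
$$
s=\frac{X+\widetilde X}2,\qquad d=\frac{X-\widetilde X}2 .
$$
The joint weight is $\exp(s^\top Js+2h^\top s+d^\top Jd)$. Given $s$, the vector $d$ is therefore a zero-field Ising model with couplings $2J$ on the disagreement set $\{i:s_i=0\}$. Given the spins, declare each pair $ij$ *open*, written $\omega_{ij}=1$, independently with probability
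$$
p_{ij}=q_{ij}\mathbf 1\{d_id_j=1\},\qquad q_{ij}=1-e^{-4J_{ij}}\le\min(1,4J_{ij}).
$$
A *cluster* is a connected component of the open graph on the disagreement set. The Edwards–Sokal coupling [10], applied as in [7], says that given $(s,\omega)$,
$$
d=\sum_C\varepsilon_C\mathbf 1_C\quad\text{with independent uniform signs }\varepsilon_C. \tag{6.1}
$$
List the clusters as $C_1,C_2,\ldots$ in decreasing order of size, breaking ties by smallest label. Call $C_2,C_3,\ldots$ *minor*. We need two results, proved in Section 6.2 and in the Appendix respectively.

**Proposition 7.** *Suppose Assumption 1 holds and $\sqrt n\rho_n(X,\widetilde X)$ is tight. For every sequence $L\to\infty$, the expected number of nodes in minor clusters of size greater than $L$ is $o(n)$.*

**Lemma 8.** *Fix $v>0$. Let $W_n,\widetilde W_n$ be i.i.d., and suppose that*
$$
W_n=A_n+\sum_kb_{n,k}\varepsilon_k,\qquad \widetilde W_n=\widetilde A_n-\sum_kb_{n,k}\varepsilon_k .
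$$
*Here $A_n,\widetilde A_n,b_{n,k}$ are measurable with respect to a $\sigma$-field given which the $\varepsilon_k$ are independent uniform signs. Suppose $\max_k|b_{n,k}|=o_{\mathbb P}(1)$ and $\sum_kb_{n,k}^2\ge v/2-o_{\mathbb P}(1)$. Then every vague limit point of the law of $W_n$ belongs to $\mathcal K_v$.*

For $I\subseteq[n]$, define the *pinned law* $\mathbb P^*$ as follows. Draw $X_I$ from its marginal law, and draw two conditionally independent replicas with this common value on $I$. Then draw $\omega$ as before. The density of $\mathbb P^*$ with respect to the original law is $\mathbf 1\{x_I=\tilde x_I\}/\mathbb P(X_I=x_I)$. This is a function of $s$, so (6.1) remains true. Its second moment is $2^{|I|}$, so
$$
|\mathbb E^*F|\le\big(2^{|I|}\,\mathbb EF^2\big)^{1/2}. \tag{6.2}
$$

**Step 1: pinning $Y$.** By (b), choose $k'\to\infty$ so slowly that $k'=o(n)$ and $2^{k'}\mathbb ET_n(Y,\widetilde Y)^2\to0$. Lemma 11(c) gives a set $I'$ with $|I'|\le k'$ and $\mathbb E\operatorname{Var}(\bar Y\mid Y_{I'})\le1/k'$. Put
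$$
M=\mathbb E(Y\mid Y_{I'}),\qquad \xi=Y-M .
$$
For two replicas of $Y$ pinned on $I'$, the mean of $T_n$ is $\mathbb E\|\Pi M\|^2/n$. By (6.2), this tends to zero. Since $\Pi Y-\xi=M-\bar Y\mathbf 1=\Pi M-\bar\xi\mathbf 1$, we obtain
$$
e_n^2:=\frac1n\mathbb E\|\Pi Y-\xi\|^2=\frac1n\mathbb E\|\Pi M\|^2+\mathbb E\operatorname{Var}(\bar Y\mid Y_{I'})\longrightarrow0. \tag{6.3}
$$
Choose $L\to\infty$ with $Le_n\to0$ and $L=o(\sqrt n)$. Call a cluster *small* if it has at most $L$ nodes, and *large* otherwise.

**Step 2: pinning $X$.** Let $\eta_n$ be the expected fraction of nodes in large minor clusters. Proposition 7 gives $\eta_n\to0$. Choose $k\to\infty$ so slowly that $k=o(n)$ and
$$
2^k\big(\eta_n+\mathbb ET_n(X,\widetilde X)^2\big)\to0 .
$$
Choose $I$ with $|I|\le k$ and $\mathbb E\operatorname{Var}(\bar X\mid X_I)\le1/k$. From now on $(X,\widetilde X,\omega)$ has the pinned law and $Y$ is independent of it. The law of $(X,Y)$ is unchanged.

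Put $m=\mathbb E(\bar X\mid X_I)$. Both replicas have sample mean $m+o_{\mathbb P}(1)$. By (6.2), $T_n(X,\widetilde X)=o_{\mathbb P}(1)$, and large minor clusters cover $o_{\mathbb P}(n)$ nodes. By (6.1),
$$
\mathbb E^*|C_1|^2\le\mathbb E^*\Big(\sum_id_i\Big)^2\le\frac{n^2}{2k}.
$$
Thus all large clusters together cover $o_{\mathbb P}(n)$ nodes. The matrix $\Gamma=\sum_{C\text{ small}}\mathbf 1_C\mathbf 1_C^\top$ therefore satisfies
$$
\operatorname{tr}\Gamma=\frac{n-X^\top\widetilde X}2+o_{\mathbb P}(n)=\frac n2(1-m^2)+o_{\mathbb P}(n). \tag{6.4}
$$

**Step 3: the variance carried by small clusters.** We claim that
$$
(\Pi Y)^\top\Gamma\,\Pi Y\ge\frac n2\Big\{(1-m^2)(1-\bar Y^2)+\kappa_n\Big\}-o_{\mathbb P}(n). \tag{6.5}
$$
The row sums and the operator norm of $\Gamma$ are at most $L$. By (6.3), the left side is $\xi^\top\Gamma\xi+O_{\mathbb P}(nLe_n)$.

Condition on $\Gamma$ and $Y_{I'}$. Flipping one spin of $Y$ changes $\xi^\top\Gamma\xi$ by at most $8L$. By Lemma 11(b), its expected conditional variance is at most $16L^2n^2e_n^2=o(n^2)$. Hence
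$$
(\Pi Y)^\top\Gamma\,\Pi Y=\sum_{i,j}\Gamma_{ij}\operatorname{Cov}(Y_i,Y_j\mid Y_{I'})+o_{\mathbb P}(n).
$$

The diagonal part is $\sum_i\Gamma_{ii}(1-M_i^2)$. By (6.3) and (6.4), it equals $\frac n2(1-m^2)(1-\bar Y^2)+o_{\mathbb P}(n)$.

The off-diagonal terms are nonnegative. Only $o_{\mathbb P}(n)$ nodes lie in $I'$ or in large clusters, and $\gamma'$ has row sums at most one. By Lemma 11(d), the off-diagonal part is therefore at least $\sum_{i,j}\omega_{ij}\gamma'_{ij}-o_{\mathbb P}(n)$.

Given the spins, $\sum\omega_{ij}\gamma'_{ij}$ has variance $O(n)$ and mean $\sum p_{ij}\gamma'_{ij}$. This mean changes by at most $2$ when one spin of $(X,\widetilde X)$ is flipped. Given $X_I$, the pair $(X,\widetilde X)$ is itself a ferromagnet. Lemma 11(b) bounds the expected conditional variance of the mean by $2n^2/k$. Using Lemma 11(d) again,
$$
\sum_{i,j}\omega_{ij}\gamma'_{ij}
=\sum_{i,j}\gamma'_{ij}\,\mathbb E^*(p_{ij}\mid X_I)+o_{\mathbb P}(n)
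\ge\frac n2\kappa_n-o_{\mathbb P}(n).
$$
This proves (6.5).

**Step 4: conclusion.** Put
$$
a=\frac{\Pi Y}{\sqrt{n(1-m^2)(1-\bar Y^2)}},\qquad W=a^\top X,\qquad\widetilde W=a^\top\widetilde X,
$$
with $a=0$ if the denominator vanishes. By Lemma 11(a), $(1-m^2)(1-\bar Y^2)$ is bounded away from zero with probability tending to one. Also $\sqrt n\rho_n=(1+o_{\mathbb P}(1))W$.

Given $(X_I,Y)$, the variables $W$ and $\widetilde W$ are i.i.d. Condition further on $s$, $\omega$ and the signs of the large clusters. By (6.1), the pair has the form in Lemma 8, with $b_C=a^\top\mathbf 1_C$ for small $C$. Moreover,
$$
\max_C|b_C|=O_{\mathbb P}(L/\sqrt n)=o_{\mathbb P}(1),\qquad
\sum_Cb_C^2=a^\top\Gamma a\ge\frac v2-o_{\mathbb P}(1).
$$

By Markov's inequality there are $\delta_n\to0$ and sets of *good* values of $(X_I,Y)$, of probability tending to one, with the following property. Given a good value, $\max|b_C|\le\delta_n$ and $\sum b_C^2\ge v/2-\delta_n$ with probability at least $1-\delta_n$. Lemma 8 then applies to the conditional laws along every sequence of good values.

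Fix $\theta\in\mathbb R$ and a nonnegative $f\in C_c^\infty(\mathbb R)$, and put $F(x)=f''(x)e^{\theta x+x^2/(2v)}$. By Lemma 10(a) and vague compactness,
$$
\mathbb E^*\big(F(W)\mid X_I,Y\big)\ge-o(1)
$$
uniformly over good values. Multiply by $g(m,\bar Y)$ and average. Since $F$ and $g$ are uniformly continuous and $F$ has compact support,
$$
\liminf\mathbb E\big[g(\bar X,\bar Y)F(\sqrt n\rho_n)\big]\ge0 .
$$
Lemma 10(a) completes the proof. ∎

**Proof of Corollaries 2 and 3.** Part 1 restates the failure of tightness. For part 2, take any subsequence along which $\kappa_n\to\kappa$ and the law converges to some $\nu$. Then $\nu\in\mathcal K_{1+\kappa}$, and (2.1) gives the lower bound. Validity at one level forces $\kappa=0$ and equality in (2.1), so $\nu=N(0,1)$ by Lemma 10(b).

For part 3, bounded second moments along a subsequence imply tightness along it. Now apply Fatou's lemma and Lemma 10(c).

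In Corollary 3, every node $i$ has a neighbor $j$ with $\gamma_{ij}\ge\beta\operatorname{sech}^4(\beta D+h_0)$. Hence $v\ge v_0$. ∎

### 6.2. Proof of Proposition 7

Here the replicas are independent, with no pinning. Let $(X',\widetilde X',\omega')$ be an independent copy of $(X,\widetilde X,\omega)$. In this subsection, primes refer to that copy. Write $C(i)$ for the cluster containing $i$, and $V_B=\{i:r_i\le B\}$.

We first show that minor clusters of the two copies have small intersections. We then show that a positive density of large minor clusters would produce large intersections.

For a deterministic set $A$, let $\mathcal A_{ij}$ be the event that $i$ and $j$ lie in different clusters, both of which meet $A$. The following two-arm estimate adapts [1, 16] and is proved in the Appendix.

**Lemma 9.** *Fix $B>0$.*

*(a) Summing over unordered pairs with at least one endpoint in $V_B$,*
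$$
\sum_{ij}\mathbb E\big[p_{ij}\mathbf 1_{\mathcal A_{ij}}\big]\le13\sqrt{Bn|A|}.
$$

*(b) Suppose $|A|=o(n)$. Let $J_U$ be the restriction of $J$ to $U=V_B\setminus A$. For every fixed $\ell\ge1$,*
$$
\sum_{i,j\in U}(J_U^\ell)_{ij}\,\mathbb P(\mathcal A_{ij})=o(n).
$$

**Step 1: intersections are small.** A polynomial $F$ of degree at most two in independent uniform signs satisfies $\mathbb EF^4\le81(\mathbb EF^2)^2$, by Bonami's lemma [23, Chapter 9]. The Paley–Zygmund inequality gives $\mathbb P(F^2\ge\frac12\mathbb EF^2)\ge1/324$. Consequently, if $F_n$ is conditionally such a polynomial and $F_n=O_{\mathbb P}(b_n)$, then its conditional second moment is $O_{\mathbb P}(b_n^2)$.

By tightness,
$$
X^\top\Pi\widetilde X=s^\top\Pi s-\|d\|^2+\frac1n\Big(\sum_k\varepsilon_k|C_k|\Big)^2=O_{\mathbb P}(\sqrt n).
$$
The first two terms depend only on $s$. Replacing the signs by independent copies $\varepsilon_k^*$ preserves the law, so
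$$
\Big(\sum_k\varepsilon_k|C_k|\Big)^2-\Big(\sum_k\varepsilon_k^*|C_k|\Big)^2=O_{\mathbb P}(n^{3/2}).
$$
Given $(s,\omega)$, the second moment of this difference is
$$
8\sum_{k<l}|C_k|^2|C_l|^2\ge4\Big(\sum_{k\ge2}|C_k|^2\Big)^2,
$$
where we used $|C_k|\le|C_1|$. Therefore
$$
\sum_{k\ge2}|C_k|^2=O_{\mathbb P}(n^{3/2}). \tag{6.6}
$$

Next, $d^\top\Pi d'$ is a linear combination of four centered inner products of independent replicas. So it is $O_{\mathbb P}(\sqrt n)$. By (6.1), its conditional second moment is
$$
\sum_{k,l}\Big(|C_k\cap C'_l|-\frac{|C_k||C'_l|}n\Big)^2,
$$
which is thus $O_{\mathbb P}(n)$. Together with (6.6), this gives $\sum_{k,l\ge2}|C_k\cap C'_l|^2=O_{\mathbb P}(n)$.

Let $N_R$ count the nodes $i$ that lie in minor clusters of both copies and have $|C(i)\cap C'(i)|>R$. Then $RN_R$ is at most the last sum, and $N_R\le n$. Hence
$$
\lim_{R\to\infty}\limsup_{n\to\infty}\frac{\mathbb EN_R}n=0. \tag{6.7}
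$$

**Step 2: small sets have small boundaries.** For a deterministic set $H$, let $\partial H$ consist of the nodes outside $H$ that lie in a minor cluster and have an open edge to $H$. We claim that
$$
\lim_{\delta\to0}\limsup_{n\to\infty}\max_{|H|\le\delta n}\frac{\mathbb E|\partial H|}n=0. \tag{6.8}
$$
This step handles nodes with unbounded interaction.

All sums in this step are over $u\in H$ and $j\in V_B\setminus H$. Let $\tau_{uj}$ be the probability that $u$ and $j$ lie in the same minor cluster. Then $\tau_{uj}^2$ is the probability that this happens in both copies. Separating the cases $|C(u)\cap C'(u)|\le R$ and $|C(u)\cap C'(u)|>R$ gives
$$
\sum q_{uj}\tau_{uj}^2\le R|H|+4B\,\mathbb EN_R .
$$
Since $\sum q_{uj}\le4Bn$, the Cauchy–Schwarz inequality yields
$$
\sum q_{uj}\tau_{uj}\le\big\{4Bn\,(R|H|+4B\,\mathbb EN_R)\big\}^{1/2}.
$$

Put $\pi_j=\sum_up_{uj}$, which is a function of the spins. If $j\in\partial H$ and $p_{uj}>0$, then either $u$ lies in the minor cluster of $j$, or $\mathcal A_{uj}$ occurs with $A=H$. By Lemma 9(a),
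$$
\sum_j\mathbb E\big[\pi_j\mathbf 1\{j\in\partial H\}\big]\le\sum q_{uj}\tau_{uj}+13\sqrt{Bn|H|}.
$$
A union bound given the spins shows that $\mathbb P(j\in\partial H,\ \pi_j\le\eta)\le\eta$ for every $\eta>0$. So for $|H|\le\delta n$,
$$
\frac{\mathbb E|\partial H|}n\le\frac{|V_B^c|}n+\eta+\frac1\eta\left[\Big\{4B\Big(R\delta+4B\frac{\mathbb EN_R}n\Big)\Big\}^{1/2}+13\sqrt{B\delta}\right].
$$
Choose $B$ large, $\eta$ small, $R$ large and $\delta$ small, in that order. Assumption 1 and (6.7) give (6.8).

**Step 3: minor clusters meeting a small set are negligible.** Let $A$ be deterministic with $|A|=o(n)$. Let $K$ be the union of the minor clusters that meet $A$. We show that $\mathbb E|K|=o(n)$. Since
$$
\frac{\mathbb E|K\cap K'|}n=\frac1n\sum_i\mathbb P(i\in K)^2\ge\Big(\frac{\mathbb E|K|}n\Big)^2,
$$
it is enough to bound $K\cap K'$.

Fix integers $R,t,B$. Let $\omega_U$ be the open graph induced on $U=V_B\setminus A$. Remove three kinds of nodes from $K\cap K'$.

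1. Remove $i$ if $|C(i)\cap C'(i)|>R$. This removes at most $N_R$ nodes.
2. Remove $i$ if $i\notin U$, or if its component in $\omega_U$ has fewer than $t$ nodes. The component of any $i\in K\cap U$ meets $\partial(U^c)$, because $C(i)$ meets $A\subseteq U^c$. This removes at most $|U^c|+t|\partial(U^c)|$ nodes.
3. Remove $i$ if $\mathcal A'_{ij}$ occurs for some $j$ within distance $2t$ of $i$ in $\omega_U$. A given self-avoiding path is open with probability at most the product of its weights $4J_e$. By independence of the copies and Lemma 9(b), the expected number removed is at most
$$
\sum_{\ell=1}^{2t}4^\ell\sum_{i,j\in U}(J_U^\ell)_{ij}\,\mathbb P(\mathcal A_{ij})=o(n).
$$

Let $F$ be the remaining set. The ball of radius $t$ in $\omega_U$ around each node of $F$ has at least $t$ nodes. Suppose the balls around $i,j\in F$ intersect. Then $C(i)=C(j)$. Both nodes belong to $K'$, so the third rule also forces $C'(i)=C'(j)$. By the first rule, each node therefore belongs to at most $R$ of these balls. It follows that $t|F|\le Rn$, and
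$$
\limsup_n\frac{\mathbb E|K\cap K'|}n\le\frac Rt+\limsup_n\frac{\mathbb EN_R+|U^c|+t\,\mathbb E|\partial(U^c)|}n .
$$
Let $B\to\infty$, then $t\to\infty$, then $R\to\infty$. The right side tends to zero by Assumption 1, (6.8) and (6.7).

**Step 4: conclusion.** Step 3 holds for every sequence $A$ of size $o(n)$. It therefore holds uniformly over sets with $|A|\le nL^{-1/4}$. Now choose $A$ at random, including each node independently with probability $L^{-1/2}$. By Markov's inequality, it satisfies this size bound with probability tending to one. Each cluster of size greater than $L$ meets $A$ with probability at least $1-e^{-\sqrt L}$. The proposition follows. ∎

### 6.3. Proof of Theorem 5

Put $\Theta=Q_n-n^{-1}\mathbf 1\mathbf 1^\top$ and $w=\Theta\mathbf 1$. Then $w_i$ is the relative deviation of the degree of $i$ from the average degree, and $w\perp\mathbf 1$. With probability tending to one,
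$$
\|\Theta\|_{\rm op}\le\frac C{\sqrt{np}},\qquad\|w\|_\infty=o(1),\qquad\text{and}\quad\|w\|^2\asymp\frac1p\ \text{ if }p\le\tfrac12. \tag{6.9}
$$
The first bound follows from $\|G_n-\mathbb EG_n\|_{\rm op}\le C\sqrt{np}$, which holds with probability tending to one when $np\ge\log n$ [19, Theorem 5.2]. The second follows from Chernoff's inequality. For the third, $\sum_i(\deg i-(n-1)p)^2$ has mean $n(n-1)p(1-p)$ and variance $O(n^3p^2)$. Recentering at the average degree changes this sum by $O_{\mathbb P}(np)$. Let $\mathcal G_n$ be the set of graphs satisfying (6.9).

Write $\beta=\beta_1$ and $J=\beta Q_n$. Since $x^\top\Theta x=o(n)$ uniformly, the law of $X$ is within a factor $e^{o(n)}$ of the Curie–Weiss law. Under that law, $\mathbb P(|\bar X^2-m_1^2|>\epsilon)$ is exponentially small for each $\epsilon>0$ [14, Chapter 2]. Thus $\bar X^2\to m_1^2$ in probability.

We use conditional centering, as in [6]. Put
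$$
y=\beta\Theta X=JX-\beta\bar X\mathbf 1,\qquad\Delta=X-\tanh(JX),\qquad u=\Pi\tanh(JX).
$$
Then $\Pi X=\Pi\Delta+u$ and $\|u\|^2\le\|y\|^2\le C/p$.

The variable $\Delta_i$ has mean zero given the other spins. For $j\ne i$, replacing $X_i$ by zero changes $\Delta_j$ by at most $J_{ij}$. Hence
$$
|\mathbb E\Delta_i\Delta_j|\le2J_{ij}\quad(i\ne j),\qquad\mathbb E\Delta_i^2=\mathbb E\operatorname{sech}^2(\beta\bar X+y_i).
$$
In particular $\|\mathbb E\Delta\Delta^\top\|_{\rm op}\le C$ and $\sum_i|\mathbb E\Delta_i^2-(1-m_1^2)|=o(n)$.

Define $\Delta',u'$ from $Y$ in the same way. Since $\sum Q_{n,ij}^2=o(n)$,
$$
\mathbb E(\Delta^\top\Delta')^2=n(1-m_1^2)(1-m_2^2)+o(n).
$$
The terms $u^\top\Delta'$, $\Delta^\top u'$ and $n\bar\Delta\bar\Delta'$ have second moment $o(n)$ by the operator norm bound. So $S=X^\top\Pi Y$ satisfies
$$
S=S_0+u^\top u',\qquad\mathbb ES_0^2=n(1-m_1^2)(1-m_2^2)+o(n),\qquad|u^\top u'|\le C/p. \tag{6.10}
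$$

**Part 1.** Here $1/p=o(\sqrt n)$. Applying (6.10) to two copies of each model verifies (a) and (b) of Theorem 4. Applying it to $(X,Y)$ shows that $\sqrt n\rho_n$ is tight and that its limits have second moment at most one. These limits belong to $\mathcal K_1$, so they equal $N(0,1)$ by Lemma 10(c). Slutsky's theorem gives the limit of $\sqrt nT_n$.

**Parts 2 and 3.** Now $p=O(n^{-1/2})$, so $pS$ is bounded in $L^2$ by (6.10). Put $f(x)=x\cosh^2(\beta x)$. Taylor's theorem and $\|w\|_\infty=o(1)$ give, uniformly in $X$,
$$
w^\top u=\operatorname{sech}^2(\beta\bar X)\,w^\top y+o(1/p).
$$
Since $y=\beta\bar Xw+\beta\Theta\Pi X$,
$$
w^\top\mathbb E[f(\bar X)u]=\beta\,\mathbb E[\bar X^2]\,\|w\|^2+\beta\,w^\top\Theta\,\mathbb E[\bar X\,\Pi X]+o(1/p).
$$
The operator norm bound implies $\|\mathbb E[F\Delta]\|\le C\|F\|_\infty$ for every function $F$ of $X$. Thus $\|\mathbb E[\bar X\,\Pi X]\|\le Cp^{-1/2}$, and the second term on the right is $o(1/p)$. The first term is of order $1/p$, because $m(\beta)>0$. It follows that $\|\mathbb E[f(\bar X)\Pi X]\|\ge cp^{-1/2}$. As $X$ and $Y$ are i.i.d.,
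$$
\mathbb E\big[f(\bar X)f(\bar Y)\,pS\big]=p\,\big\|\mathbb E[f(\bar X)\Pi X]\big\|^2\ge c^2. \tag{6.11}
$$

If $np\ll\sqrt n$, tightness of $\sqrt n\rho_n$ along a subsequence would give $pS\to0$ in probability, and hence in $L^1$. This contradicts (6.11) and proves part 3.

If $np\asymp\sqrt n$, then (6.10) gives tightness. Suppose $\liminf\alpha_n(z)\le\alpha(z)$ for some $z>0$. By Corollary 2, $\sqrt n\rho_n\xrightarrow{d}N(0,1)$ along a subsequence. Along it, any limit of the weighted measures in Theorem 4 has a convex density with respect to $N(0,1)$ that is bounded by one. That density must be constant, so the limit has first moment zero. Uniform integrability now gives $\mathbb E[g(\bar X,\bar Y)\,pS]\to0$ for every continuous $g$ with values in $[0,1]$. By linearity this holds for every continuous $g$, which contradicts (6.11). ∎

### 6.4. Proof of Proposition 6

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Pi\Sigma_n\Pi$, scaled to have sum one. With independent standard normal variables $\xi_k,\eta_k$,
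$$
\rho_n\stackrel d=\frac{\sum\lambda_k\xi_k\eta_k}{(\sum\lambda_k\xi_k^2)^{1/2}(\sum\lambda_k\eta_k^2)^{1/2}} .
$$
The denominator is $O_{\mathbb P}(1)$, and the numerator has kurtosis at most $9$. Along a tight subsequence, the Paley–Zygmund inequality gives $n\sum\lambda_k^2=O(1)$. The denominator then tends to one.

By the Cauchy–Schwarz inequality, $\sum_{k\le\sqrt n}\lambda_k\to0$, and hence $n\sum_{k>\sqrt n}\lambda_k^2\ge1-o(1)$. Also $\max_{k>\sqrt n}\sqrt n\lambda_k\to0$. By Lyapunov's theorem, along a further subsequence the terms with $k>\sqrt n$ contribute an independent normal summand of variance at least one. ∎

## 7. Conclusion

For two independent draws from one ferromagnet satisfying Assumption 1, no limiting distribution of $\sqrt n\rho_n$ is less dispersed than the standard normal. In this setting, the deflation of the sample covariance found in [3] cannot carry over to a limiting distribution of the sample correlation. Negative interactions or different networks can produce conservative limits.

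Three questions remain. When $\sqrt n\rho_n$ is not tight, we prove failure of the naive test only at sufficiently small levels, and we do not know whether it always fails at the 5% level. We do not know whether Assumption 1 can be replaced by nondegeneracy of the sample variances. Finally, every limit in Theorem 1 may in fact be a convolution with $N(0,v)$, which would be stronger than what we prove.

## Appendix

**Lemma 10.** *Let $v>0$, and let $\nu$ be a measure on $\mathbb R$ of mass at most one.*

*(a) We have $\nu\in\mathcal K_v$ if and only if*
$$
\int f''(x)\,e^{\theta x+x^2/(2v)}\,\nu(dx)\ge0
$$
*for all $\theta\in\mathbb R$ and all nonnegative $f\in C_c^\infty(\mathbb R)$.*

*(b) If $\nu\in\mathcal K_v$, then (2.1) holds. Equality for one pair $(x,z)$ implies $\nu=N(x,v)$.*

*(c) A probability measure in $\mathcal K_v$ has second moment at least $v$, with equality only for $N(0,v)$.*

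*Proof.* (a) The inequalities say that $\nu$ has a density $\varphi_vq$ such that $e^{\theta x}q(x)$ is convex for every $\theta$. This holds if $q$ is log-convex or zero. Conversely, optimizing the midpoint inequality over $\theta$ gives $q(x)^2\le q(x+t)q(x-t)$. So the continuous function $q$ is either identically zero, or positive and log-convex.

(b) The class is translation invariant, so take $x=0$. The function $q_0(y)=\{q(y)+q(-y)\}/2$ is even and convex, hence nondecreasing in $|y|$. For $Z\sim N(0,v)$,
$$
\nu([-z,z])=\mathbb E\big[q_0(Z)\mathbf 1\{|Z|\le z\}\big]\le\mathbb Eq_0(Z)\;\mathbb P(|Z|\le z)\le\mathbb P(|Z|\le z).
$$
Equality forces $q_0\equiv1$. Then $q$ is convex and bounded by $2$, so $q\equiv1$.

(c) Integrate the tail bounds given by (b). ∎

Conditioning a ferromagnet on some spins leaves a ferromagnet on the others. We use the FKG inequality, which says that increasing functions of a ferromagnet have nonnegative covariance. We also use its consequence that conditional means of spins increase with the conditioned values [14, Chapter 3]. Part (b) below is Newman's argument [22], and part (c) is a form of the pinning lemma [21, 24].

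**Lemma 11.** *Let $X\sim\mathbb P_{J,h}$.*

*(a) Under Assumption 1, there is $c>0$ such that $\mathbb P(1-\bar X^2\ge c)\to1$.*

*(b) If flipping any one spin changes $F$ by at most $2\Lambda$, then $\operatorname{Var}F(X)\le\Lambda^2\operatorname{Var}(\sum_iX_i)$.*

*(c) For every integer $k\ge1$ there is a set $I$ with $|I|\le k$ and $\mathbb E\operatorname{Var}(\bar X\mid X_I)\le1/k$.*

*(d) For every set $I$ and distinct $i,j\notin I$, we have $\operatorname{Cov}(X_i,X_j\mid X_I)\ge\gamma_{ij}$ and $\mathbb E^*(p_{ij}\mid X_I)\ge\gamma_{ij}/2$.*

*Proof.* (a) Choose $B$ such that eventually $|V_B|\ge n/2$. Given the other spins, each spin in $V_B$ takes either value with probability at least $(1+e^{2B})^{-1}$. So the numbers of plus and of minus spins each dominate a binomial variable with mean of order $n$.

(b) The functions $\Lambda\sum x_i+F(x)$ and $\Lambda\sum x_i-F(x)$ are increasing. Their covariance is therefore nonnegative.

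(c) Put $u(I)=\mathbb E\operatorname{Var}(\bar X\mid X_I)$. Adding $j$ to $I$ decreases $u$ by at least $\mathbb E[\operatorname{Cov}(\bar X,X_j\mid X_I)^2]$. By Jensen's inequality, the average of this over $j$ is at least $u(I)^2$. Choosing the best $j$ at each step therefore increases $1/u$ by at least one, unless $u$ is already zero.

(d) Given all other spins, $(X_i,X_j)$ has probabilities $Z^{-1}e^{J_{ij}xy+ax+by}$, where $|a|+J_{ij}\le r_i$ and $|b|\le r_j$. Thus $Z\le4\cosh r_i\cosh r_j$. The conditional covariance is $8\sinh(2J_{ij})/Z^2\ge\gamma_{ij}$. The two conditional means increase with the other spins, so the law of total covariance and FKG give the first claim. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E^*(p_{ij}\mid X_I)&=2q_{ij}\,\mathbb P(X_i=X_j=1\mid X_I)\,\mathbb P(X_i=X_j=-1\mid X_I)\\
&\ge2q_{ij}\,\big\{\mathbb E(e^{J_{ij}}/Z\mid X_I)\big\}^2
\ge\frac{\sinh(2J_{ij})}{4\cosh^2r_i\cosh^2r_j}\ge\frac{\gamma_{ij}}2. \qquad∎
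\end{aligned}
$$

**Proof of Lemma 8.** Suppose the law of $W_n$ converges vaguely to $\nu\ne0$ along a subsequence. Fix $0<u<v$, and let $\mu$ be the law of $(G,-G)$ with $G\sim N(0,u/2)$.

With probability tending to one, $\sum b_{n,k}^2\ge u/2$. By the Berry–Esseen theorem, the conditional Kolmogorov distance between $\sum b_{n,k}\varepsilon_k$ and $N(0,\sum b_{n,k}^2)$ tends to zero in probability. For $f\in C_c^1(\mathbb R^2)$, the total variation of $t\mapsto f(a+t,\tilde a-t)$ is bounded uniformly in $(a,\tilde a)$. We may therefore replace the sum by this normal variable and split off an independent $N(0,u/2)$ summand. This gives measures $\lambda_n$ on $\mathbb R^2$, of mass at most one, such that
$$
\mathbb Ef(W_n,\widetilde W_n)=\int f\,d(\lambda_n*\mu)+o(1).
$$
Pass to a subsequence along which $\lambda_n\to\lambda$ vaguely. Convolution with $\mu$ preserves the continuous functions vanishing at infinity, so
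$$
\nu\otimes\nu=\lambda*\mu .
$$

Convolve both sides with the centered Gaussian law having independent coordinates of variance $\epsilon$. Let $p$ be the density of $\nu*N(0,\epsilon)$, and let $g\ge0$ be the density of the smoothed $\lambda$. Both are bounded and continuous. For all $x$ and $t$,
$$
p(x+t)\,p(x-t)=\int g(x+y,x-y)\,\varphi_{u/2}(t-y)\,dy .
$$
Hence $t\mapsto e^{t^2/u}p(x+t)p(x-t)$ is a nonnegative mixture of exponentials, and so is convex. It is also even, so its minimum is at $t=0$. This says that $q(x)=p(x)e^{x^2/(2u)}$ satisfies
$$
q(x+t)\,q(x-t)\ge q(x)^2 .
$$
Thus $\nu*N(0,\epsilon)\in\mathcal K_u$. Let $\epsilon\downarrow0$ and $u\uparrow v$ in Lemma 10(a). ∎

**Proof of Lemma 9.** (a) Condition on $X$ and $\widetilde X$, so that the edges are independent. Let $\mathcal E$ be the set of pairs $e$ that have an endpoint in $V_B$ and satisfy $p_e>0$. We may assume that $\mathcal E$ and $A$ are nonempty. Put
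$$
w_i=\sum_{e\in\mathcal E,\ e\ni i}p_e,\qquad w(C)=\sum_{i\in C}w_i,\qquad\Xi(C)=\sum_{e\in\mathcal E,\ e\cap C\ne\emptyset}(p_e-\omega_e).
$$
The total weight $w_{\rm tot}=\sum_iw_i$ is at most $8Bn$.

Let $n_e\in\{0,1,2\}$ count the clusters that meet both $e$ and $A$. The event $\{n_e\ge1\}$ does not depend on $\omega_e$, and $n_e=2$ forces $\omega_e=0$. Hence
$$
\sum_{e\in\mathcal E}p_e\,\mathbb P(n_e=2)=\mathbb E\sum_{e\in\mathcal E}(p_e-\omega_e)n_e=\mathbb E\sum_{C:\,C\cap A\ne\emptyset}\Xi(C). \tag{A.1}
$$

Fix $N>0$ and a node $i$ in the disagreement set. Explore $C(i)$ one node at a time, revealing all unrevealed edges at that node. Stop just before the total weight of the processed nodes would exceed $N$. The sum of $p_e-\omega_e$ over revealed edges of $\mathcal E$ is a martingale with second moment at most $N$. Its final value is $\Xi(C(i))$ if $w(C(i))\le N$. Therefore
$$
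\mathbb E\big[|\Xi(C(i))|\,\mathbf 1\{w(C(i))\le N\}\big]\le\sqrt N .
$$

Clusters of weight at most $N$ thus contribute at most $|A|\sqrt N$ to (A.1). Splitting the other clusters into dyadic ranges of weight bounds their contribution by
$$
\sum_iw_i\,\mathbb E\left[\frac{|\Xi(C(i))|}{w(C(i))}\mathbf 1\{w(C(i))>N\}\right]
\le w_{\rm tot}\sum_{k\ge0}\frac{\sqrt{2^{k+1}N}}{2^kN}\le\frac{5w_{\rm tot}}{\sqrt N}.
$$
Take $N=5w_{\rm tot}/|A|$, and average over the spins.

(b) Denote the sum by $\sigma_\ell$. The event $\mathcal A_{ij}$ is determined by $(s,\omega)$, and on it $d_id_j$ is a uniform sign by (6.1). Thus $\mathbb E[p_{ij}\mathbf 1_{\mathcal A_{ij}}]=q_{ij}\mathbb P(\mathcal A_{ij})/2$. On $U$ we have $q_{ij}\ge c_BJ_{ij}$, so (a) gives $\sigma_1=o(n)$.

We next show that for $u,j\in U$,
$$
\sum_{i\in U}J_{iu}\mathbb P(\mathcal A_{ij})\le\sum_{i\in U}J_{iu}\mathbb P(\mathcal A_{iu})+C_B\,\mathbb P(\mathcal A_{uj}). \tag{A.2}
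$$
We may assume $u\ne j$ and $i\ne u$. Suppose $\mathcal A_{ij}$ occurs. If $u$ lies in a cluster meeting $A$, then $\mathcal A_{iu}$ or $\mathcal A_{uj}$ occurs. This case contributes at most $\sum_iJ_{iu}\mathbb P(\mathcal A_{iu})+B\,\mathbb P(\mathcal A_{uj})$.

Otherwise the following event $F_i$ occurs: after deleting $u$ and its edges, $i$ and $j$ lie in different open components, both meeting $A$. This event is determined by the spins away from $u$ and the edges not incident to $u$. It implies $d_i\ne0$, because $i\notin A$.

Condition on those spins and edges. The probabilities of the conditioned edges do not involve the spins at $u$. So each value of $(X_u,\widetilde X_u)$ has conditional probability at least $(1+e^{2B})^{-2}$. On $F_i$, the conditional probability that $d_u=d_i$ and that $iu$ is the only open edge at $u$ is therefore at least
$$
(1+e^{2B})^{-2}e^{-4B}q_{iu}\ge c'_BJ_{iu}.
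$$
The resulting events are disjoint as $i$ varies, and each implies $\mathcal A_{uj}$. Thus $c'_B\sum_iJ_{iu}\mathbb P(F_i)\le\mathbb P(\mathcal A_{uj})$, which proves (A.2).

Multiply (A.2) by $(J_U^{\ell-1})_{uj}$ and sum over $u,j\in U$. For $\ell\ge2$ this gives $\sigma_\ell\le B^{\ell-1}\sigma_1+C_B\sigma_{\ell-1}$. Induction completes the proof. ∎
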